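# Weight Prediction for SVM Feature Selection When the Support Vectors Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive Feature Selection ranks unseen features by weights predicted from a trained SVM. Bar-Hillel, Levi, Krupka and Goldberg bounded the prediction error under the assumption that the new feature leaves the support vectors unchanged. We first remove this assumption from their inequalities. We then determine the real weights for any data set whose features are given in a random orthonormal basis, and in particular for Gaussian features with any covariance between the examples. If the SVM has $M$ features and $k$ independent margin support vectors, the real weights of $m$ added features are the predicted ones multiplied by $1-k/M$, up to an error of $O(\sqrt{m/M})$ times the norm of the prediction. The constant is absolute and the tails are sub-Gaussian. For one added feature we obtain the best possible large deviation exponent. Examples show that the rate is optimal, and that the formula derived for unchanged support vectors can have constant error in this setting.

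**Key words:** Feature selection, Support vector machines, Weight prediction, Leave-one-out

## 1 Introduction

Choosing a small feature set from a very large pool is a recurring step in building classifiers. Methods such as SVM-RFE [2] judge a feature by its weight in a trained Support Vector Machine (SVM), and so must train on the whole pool. The Predictive Feature Selection (PFS) algorithm of Bar-Hillel et al. [1] trains only on a small working set, and uses the dual solution to predict the weights of the other features. Its success depends on how the predicted weights relate to those that retraining would give.

Theorem 2 of [1] addresses this question. It assumes that adding the feature does not change the support vector set, and that the signed Gram matrix $K_{sv}$ of the support vectors is nonsingular. With $u$ the signed feature column on the support vectors, it states that

$$\frac{\lambda_{min}(K_{sv})}{\|u\|^2+\lambda_{min}(K_{sv})}\ \le\ \frac{w^{real}}{w^{pred}}=\frac{1}{1+u^tK_{sv}^{-1}u}\ \le\ 1. \tag{1}$$

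The proof is given for a hard margin without a bias term. The assumption is a strong one, since a single example entering or leaving the margin violates it.

We improve this result in two ways. First, we extend the inequalities in (1) to arbitrary changes of the support vectors, with a soft margin and a bias. Second, in our main result, we identify the ratio itself for rotation invariant features:

$$w^{real}\approx\Big(1-\frac kM\Big)\,w^{pred}.$$

The factor is read off the existing classifier and is the same for all candidates. The error bounds do not depend on the number of examples, the labels, the parameter $C$, or any eigenvalue of the data. They cover several features added together. They also show that PFS finds a nearly heaviest feature among $N$ candidates whenever $M-k\gg\log(MN)$.

### 1.1 Overview and related work

Rotation invariance lets us fix the data and regard the new features as random directions. The old SVM is then the new SVM constrained to be orthogonal to these directions. From the optimality conditions we build two injective maps on the space of directions, one expanding and one contracting. Their Jacobians are controlled by $M-k$, and their effect on the norm is controlled by the ratio of real to predicted weights. The image of each map has probability at most one, and this gives the two tails. We never need to count the support vectors that change.

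Deterministic regions containing a retrained solution have been obtained from variational inequalities [3] and from duality gaps; Hanada et al. [4] treat added features explicitly. Our first result is a short argument of this kind.

The closest work to our main result concerns leave-one-out approximation. The SVM dual is a constrained least squares problem in which each *feature* is an observation. Real weights are its in-sample residuals, and predicted weights are its held-out residuals. In these terms $1-k/M$ is the factor of generalized cross-validation [5], also derived heuristically for the lasso in [6]. The form of the factor is therefore not new.

Guarantees for approximate leave-one-out were proved for smooth problems in [7], and for nonsmooth penalties, by controlling the change of the active set, in [8, 9]. Bellec [10] compares individual held-out and corrected in-sample predictions in mean square. That comparison assumes Gaussian covariates, strong convexity and proportional dimensions, and its constants depend on the last two. The same paper uses a random rotation, as we do, to show that the diagonal of the full-data hat matrix is nearly constant. Its sequel [11] treats general convex penalties; we did not have its full text, and our comparison is with [10]. To our knowledge, no earlier result gives the ratio for an arbitrary fixed Gram matrix with absolute constants, the optimal tail exponent, or the optimal dependence on the number of added features.

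Several ingredients are classical. Face dimension appears as a divergence in [12], and Beta laws for projections onto polyhedral cones appear in [13]. The nonlinear Gaussian change of variables is studied in [14], and the second order Stein formula [15] is a second moment counterpart of our use of it.

Section 2 describes the feature model and Section 3 states the results. Section 4 tests their sharpness, and Section 5 lists what remains open.

## 2 Rotation invariant feature generation

There are $L$ examples with labels $y_i\in\{-1,1\}$. Each has $M\ge1$ *working* features and $m\ge1$ *candidate* features, and we set $n=M+m$. We also allow any number of arbitrary *auxiliary* features, present both before and after retraining. A ridge $\epsilon$ on the Gram matrix, as used in [1], corresponds to the auxiliary features $\sqrt\epsilon\, I_L$.

Let $X$ be the $L\times n$ matrix of working and candidate features. The sample is **rotation invariant** if, given the labels and auxiliary features, $XU$ has the same law as $X$ for every orthogonal $U$. The following are examples.

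**Gaussian features.** The columns of $X$ are independent $N(0,\Sigma)$ vectors. The matrix $\Sigma$ is arbitrary and may depend on the labels, so the features may be informative. This includes Gaussian random projections of any data set.

**Rotated features.** $X=X_0U$, where $X_0$ is any fixed matrix and $U$ is a uniformly random orthogonal matrix. Every Gram matrix of rank at most $n$ is allowed.

**Spherical examples.** Given the labels and auxiliary features, the rows of $X$ are independent and spherically symmetric. No moments are required.

Some link between candidate and working features is necessary. Multiplying a candidate by a large constant sends $w^{real}/w^{pred}$ to zero without affecting the old classifier.

## 3 Predicted and real weights

For $0<C\le\infty$, the dual feasible set is $\mathcal A=\{\alpha\in\mathbb R^L:0\le\alpha_i\le C,\ \alpha\cdot y=0\}$. Without a bias the equality is omitted. All upper bounds below hold in both cases.

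Let $x_i$ consist of the working and auxiliary features of example $i$, and let $K_{ij}=y_iy_j\,x_i\cdot x_j$. The *old* SVM maximizes $\alpha\cdot\mathbf 1-\frac12\alpha^tK\alpha$ over $\mathcal A$. The *new* SVM replaces $K$ by $K+uu^t$, where $u$ is the $L\times m$ matrix of candidate features with row $i$ multiplied by $y_i$. The predicted and real weights are

$$w^{pred}=u^t\alpha^{old},\qquad w^{real}=u^t\alpha^{new}.$$

For $m=1$ and $w^{pred}\ne0$ we write $\rho=w^{real}/w^{pred}$.

The *margin support vectors* are the $x_i$ with $0<\alpha^{old}_i<C$. Let $H$ be the orthogonal projector onto their span or, with a bias, onto the span of their differences. Summing over the working coordinates, define

$$k=\sum_{j=1}^M H_{jj},\qquad D=M-k,\qquad \kappa=\frac DM=1-\frac kM .$$

Without auxiliary features, $k$ is the dimension of this span. For independent margin support vectors it is their number, less one if there is a bias and at least one such vector. With a ridge $\epsilon$ and no bias, $k=\operatorname{tr}K_0(K_0+\epsilon I)^{-1}$, where $K_0$ is their Gram matrix on the working features.

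### 3.1 Theoretical Analysis

All proofs are in the appendix.

**Arbitrary features:** The inequalities of (1) survive any change of the support vectors, once $K_{sv}$ is enlarged to include the examples whose multipliers move.

**Theorem 1.** *If the old SVM is feasible, then $\|w^{real}\|^2\le w^{real}\cdot w^{pred}$. Suppose also that $m=1$ and $w^{pred}\neq0$. Let $\mathcal I$ contain every $i$ with $\alpha_i^{old}\ne\alpha_i^{new}$, and suppose the principal submatrix $K_{\mathcal I}$ is nonsingular. Then*

$$\frac{\lambda_{min}(K_{\mathcal I})}{\|u_{\mathcal I}\|^2+\lambda_{min}(K_{\mathcal I})}\le\frac1{1+u_{\mathcal I}^tK_{\mathcal I}^{-1}u_{\mathcal I}}\le\rho\le1 .$$

If the support vectors do not change, taking them as $\mathcal I$ recovers the inequalities of [1].

**The value of the real weights:** Call the old SVM *nontrivial* if it is feasible and gives nonzero weight to at least one working feature. Write $\mathrm{KL}(x\|z)=x\log\frac xz+(1-x)\log\frac{1-x}{1-z}$.

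**Theorem 2.** *Let the sample be rotation invariant and let $\nu>0$. Outside an event of the stated probability, each of the following holds whenever the old SVM is nontrivial, for every dual solution $\alpha^{old}$.*

*(a) For any $m$, outside an event of probability at most $e^{-\nu}$,*

$$\|w^{real}-\kappa\,w^{pred}\|\le c\sqrt{\frac{m+\nu}{M}}\ \|w^{pred}\|, \tag{2}$$

*where $c$ is an absolute constant.*

*(b) For $m=1$, outside an event of probability at most $200M^3e^{-\nu}$, we have $w^{pred}\ne0$, and there is $\kappa'\in[0,1]$ with $|\kappa'-\kappa|\le3/M$ such that*

$$\frac M2\,\mathrm{KL}(\kappa'\|\rho)\le\nu. \tag{3}$$

The proof gives $c=2100$, which we have not tried to optimize. The constant $1/2$ in (3) is sharp.

**Ranking a large pool:** The exponential tails allow a union bound over many candidates.

**Corollary 1.** *Consider $N$ candidates, each added on its own to the same working set, and each forming a rotation invariant sample with it. Let $\delta\in(0,1)$ and $\nu=\log(200M^3N/\delta)$. Outside an event of probability at most $\delta$, if the old SVM is nontrivial then every candidate $j$ satisfies*

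$$|\rho_j-\kappa|\le\sqrt{\frac\nu M}+\frac3M,\qquad |\sqrt{\rho_j}-\sqrt\kappa|\le\frac{\sqrt{2\nu}+\sqrt3}{\sqrt M}.$$

*If also $k<M$, the candidate $j^*$ with the largest PFS score $(w_j^{pred})^2$ satisfies*

$$|w^{real}_{j^*}|\ge\Big(1-\frac{4(\sqrt{2\nu}+\sqrt3)}{\sqrt{M-k}}\Big)\max_j|w_j^{real}| .$$

The last guarantee does not require the predictions themselves to be accurate. When $k$ is close to $M$ they are all too large, but by nearly the same factor.

## 4 Evaluation on explicit examples

The first example shows that Theorem 2 is sharp. The second shows that the equality in (1) does not extend, even approximately, to all rotation invariant samples.

**Theorem 3.** *There are rotation invariant samples, with a hard margin and no bias, having the following properties.*

*(a) Let $m=1$, $2\le k_0\le M$ and $\delta>0$. For a suitable sample, with probability at least $1-\delta$ we have $k=k_0$ and $\rho$ equals a $\mathrm{Beta}(\frac{M+1-k_0}2,\frac{k_0}2)$ random variable.*

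*(b) Let $M\to\infty$ and $m=o(M)$. For suitable samples, with probability at least $1/4$ for large $M$,*

$$\|w^{real}-\kappa w^{pred}\|\ge\tfrac1{32}\sqrt{m/M}\,\|w^{pred}\|>0 .$$

*(c) Let $m=1$ and let $M$ be large. For a suitable sample, with probability at least $0.1$ the matrix $K_{sv}$ of the old support vectors is nonsingular and*

$$\rho\ge\frac1{1+u_{sv}^tK_{sv}^{-1}u_{sv}}+0.1 .$$

By Stirling's formula, the Beta density in (a) at a fixed $x\in(0,1)$ is $\exp(-\frac M2\mathrm{KL}(\kappa\|x)+O(\log M))$. Hence $M/2$ in (3) cannot be multiplied by any constant greater than one, whatever polynomial prefactor is allowed. Part (b) shows that the rate $\sqrt{m/M}$ is optimal. On the sample in (c), the formula of [1] has constant error while the factor $1-k/M$ has error $O(M^{-1/2})$.

## 5 Conclusions and Future Work

For rotation invariant features, retraining shrinks the predicted weights by a known common factor, however the support vectors change. We have determined the optimal error rate and, for one feature, the optimal tail exponent.

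Two gaps remain between this result and PFS as run in [1]. Part-based image features with $L_\infty$ normalization are not rotation invariant, so only Theorem 1 applies to them. Also, (2) is informative only when $m$ is small compared with $M$, whereas PFS replaces a large fraction of its working set in each round.

## Appendix

### Proofs

We abbreviate $p=w^{pred}$ and $r=w^{real}$. Matrix norms and inner products are Frobenius unless marked otherwise. We use two published facts.

- For an $n\times m$ standard Gaussian matrix with $n\ge m$, all singular values lie within $\sqrt m+z$ of $\sqrt n$ with probability at least $1-2e^{-z^2/2}$ [16, Theorem II.13].
- The median of $\chi^2_d$ exceeds $d-2/3$ [17].

### Theorem 1:

*Proof.* Let $\Delta=\alpha^{new}-\alpha^{old}$. Optimality of the two dual solutions gives

$$\Delta\cdot(\mathbf 1-K\alpha^{old})\le0\le\Delta\cdot(\mathbf 1-K\alpha^{new}-ur).$$

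Since $u^t\Delta=r-p$, subtraction gives $0\le\Delta^tK\Delta\le r\cdot(p-r)$. This is the first claim. For $m=1$ it implies $0\le\rho\le1$.

Put $\beta=u_{\mathcal I}^tK_{\mathcal I}^{-1}u_{\mathcal I}$. By Cauchy–Schwarz, $(p-r)^2\le\beta\,\Delta^tK\Delta\le\beta r(p-r)$. Hence $1-\rho\le\beta\rho$. Finally, $\beta\le\|u_{\mathcal I}\|^2/\lambda_{min}(K_{\mathcal I})$. ∎

### Theorem 2:

**Reduction to random directions.** Replace $X$ by $XU$, with $U$ an independent uniform orthogonal matrix, and condition on everything except $U$. The examples are now fixed vectors in $E=\mathbb R^n\oplus\mathbb R^{n_0}$, where the second summand holds the auxiliary features. Let $Y$ have the label-signed examples as rows, and let $J$ be the projector onto $\mathbb R^n$.

The candidates are the coordinates along a uniform orthonormal $m$-frame $\Theta$ of $\mathbb R^n$. We realize it as $\Theta=G\Gamma^{-1}$, where $G$ is an $n\times m$ standard Gaussian matrix and $\Gamma=(G^tG)^{1/2}$. The columns of $G$ are regarded as vectors of $E$.

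The new weight vector $a=Y^t\alpha^{new}$ does not depend on $G$. If the new problem is infeasible, so is the old one. If $Ja=0$, then $a$ also solves the old problem. In both cases the old SVM is never nontrivial, so we assume that $a$ exists and $Ja\ne0$.

For an old dual solution $\alpha$, the old weight vector is $w=Y^t\alpha-\Theta p$, and $G^tw=0$. Define

$$\tau=-\Gamma^{-1}p,\qquad f=w-a,\qquad R=-G^ta=-\Gamma r .$$

Then

$$w=Y^t\alpha+G\tau,\qquad G^tf=R. \tag{4}$$

Dual optimality says that $\alpha$ maximizes the linear function $\tilde\alpha\mapsto\tilde\alpha\cdot(\mathbf 1-Yw)$ on $\mathcal A$. For two matrices $G,G'$ it follows that $(\alpha-\alpha')\cdot Y(w-w')\le0$. By (4), this reads

$$(G\tau-G'\tau')\cdot(f-f')\ge\|f-f'\|^2. \tag{5}$$

The same comparison with the new solution gives

$$\|f\|^2\le G\tau\cdot f=R\cdot\tau,\qquad\text{and hence}\qquad\|f\|\le\|G\tau\|. \tag{6}$$

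Almost surely $R\neq0$. Then $f\ne0$ and $R\cdot\tau>0$, so $p\ne0$.

**Finitely many smooth pieces.** Let $F$ be the face of $\mathcal A$ having $\alpha$ in its relative interior. Its directions are the vectors supported on the margin support vectors, and orthogonal to $y$ if there is a bias. Let $W$ be the image of this direction space under $Y^t$, and let $V$ be the projector onto $W^\perp$.

The linear function above is constant on $F$, so $F$ determines $(I-V)w$. It also determines $VY^t\alpha$. Therefore

$$w=VG\tau+w_F \tag{7}$$

for a vector $w_F$ depending only on $F$.

Suppose $\operatorname{rank}(JV)<m$. Then $Jw$ lies in a fixed subspace of $\mathbb R^n$ of dimension at most $m$, on which $G^t$ is almost surely injective. Since $G^tJw=0$, we get $Jw=0$, which nontriviality excludes. If instead $\operatorname{rank}(JV)\ge m$, then $S=G^tVG$ is almost surely invertible, and (7) gives $\tau=-S^{-1}G^tw_F$.

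There are finitely many faces. Thus, off a null set, $\tau$ and $f$ are given on each face by smooth functions of $G$.

The vectors of the old feature space annihilated by $H$ form the subspace $W^\perp\cap\ker G^t$. Its projector is $\Pi=V-VGS^{-1}G^tV$. Consequently

$$D=\operatorname{tr}(J\Pi),\qquad \operatorname{tr}(JV)\le D+m. \tag{8}$$

To cover every dual solution, order the faces. For each $\Theta$, choose the first face having in its relative interior a solution that violates the claim being proved. If there is none, choose the first face having any solution in its relative interior. This choice is measurable, since the optimality conditions are semialgebraic and $p,D$ are determined by $G$ and $F$. From now on $\tau,f,D$ refer to this choice. All events are taken within the set where the old SVM is nontrivial, with the null sets above removed.

**Two injective maps.** Let $\hat a=Ja/\|Ja\|$, $Q=J-\hat a\hat a^t$ and $\gamma=G^t\hat a$. A *slice* is a set of matrices $G$ with the same $\gamma$. On a slice $R$ is constant, and $QG$ is a standard Gaussian in dimension $(n-1)m$.

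**Lemma 1.** *On an event $\Omega$, let a unit vector $v\in\mathbb R^m$ and numbers $t,d$ be given in one of two ways.*

*(E) The vector $v$ and the number $t>0$ are constant on slices, $v\cdot\tau>0$ on $\Omega$, and $d=D-1$.*

*(C) Numbers $T>0$ and $\lambda\in(0,1)$ are constant on slices, $\|\tau\|\le T$ on $\Omega$, and*
$$v=\tau/\|\tau\|,\qquad t=-\lambda\|\tau\|^2/T^2,\qquad d=D+m .$$

*Put $\xi=f/(v\cdot\tau)$. Then for every $s>0$ and almost every $\gamma$,*

$$\mathbb E\Big[\mathbf 1_\Omega\,(1+t)^d s^{(n-1)m}\exp\Big(\tfrac12\|G\|^2-\tfrac{s^2}2\|G+t\xi v^t\|^2\Big)\ \Big|\ \gamma\Big]\le e^{\|\gamma\|^2/2}. \tag{9}$$

*Proof.* Fix a slice and define $\Phi(QG)=Q(G+t\xi v^t)$ on $\Omega$. We show that $\Phi$ is injective and has Jacobian at least $(1+t)^d$.

*Injectivity.* Take $G,G'\in\Omega$ on the slice and let $\Delta=G-G'=Q\Delta$. By (4), $G^tf'=R+\Delta^tf'$ and $G'^tf=R-\Delta^tf$. Substituting in (5) gives

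$$f\cdot\Delta\tau'-f'\cdot\Delta\tau\ge\|f-f'\|^2. \tag{10}$$

In case (E), equal images force $\Delta=-tQ(\xi-\xi')v^t$. The left side of (10) is then

$$-t\,(v\cdot\tau)(v\cdot\tau')\,\|Q(\xi-\xi')\|^2 .$$

It must be nonnegative, so $Q(\xi-\xi')=0$ and $\Delta=0$.

In case (C), $t\xi v^t=-\lambda f\tau^t/T^2$. By (10),

$$\begin{aligned}f\cdot\Delta\tau-f'\cdot\Delta\tau'&=(f-f')\cdot\Delta(\tau+\tau')-(f\cdot\Delta\tau'-f'\cdot\Delta\tau)\\&\le2T\|\Delta\|\|f-f'\|-\|f-f'\|^2\le T^2\|\Delta\|^2 .\end{aligned}$$

Hence $\langle\Delta,\Phi(QG)-\Phi(QG')\rangle\ge(1-\lambda)\|\Delta\|^2$, and $\Phi$ is again injective.

*Jacobian.* Work on one smooth piece and put $\Psi=VG$. Differentiate (7) and $G^tw=0$ in a direction $\Delta=Q\Delta$. Since $\Delta^ta=0$, we obtain

$$\dot\tau=-S^{-1}(\Delta^tf+\Psi^t\Delta\tau),\qquad \dot f=V\Delta\tau+\Psi\dot\tau. \tag{11}$$

We use two elementary facts. If the symmetric part of a real matrix dominates a positive definite matrix $B$, then its determinant is at least $\det B$; this follows from $\det(I+Z)\ge1$ for skew-symmetric $Z$. Also, $1+t\mu\ge(1+t)^\mu$ for $\mu\in[0,1]$ and $t>-1$.

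In case (E), $\Phi$ changes only the column combination $QGv$. Its derivative is block triangular, so it suffices to consider $\Delta=hv^t$ with $h=Qh$. From (11),

$$\dot\xi=Vh+(\xi v^t-\Psi)S^{-1}(v\xi^t+\Psi^t)h .$$

The cross terms cancel in the quadratic form, leaving

$$h\cdot\dot\xi=h^t\Pi h+(h\cdot\xi)^2\,v^tS^{-1}v\ge h^t\Pi h .$$

By (8), the Jacobian is at least

$$\det(I+tQ\Pi Q)\ge(1+t)^{\operatorname{tr}Q\Pi}\ge(1+t)^{D-1}.$$

In case (C), put $z=\Delta^tf+\Psi^t\Delta\tau$. Then (11) gives

$$\langle\Delta,\dot f\tau^t+f\dot\tau^t\rangle=(\Delta\tau)^tV\Delta\tau-z^tS^{-1}z\le(\Delta\tau)^tV\Delta\tau .$$

The symmetric part of the derivative of $\Phi$ therefore dominates the positive definite operator $\Delta\mapsto\Delta+tQV\Delta vv^t$. Since $-1<t<0$, (8) shows that the Jacobian is at least $(1+t)^{\operatorname{tr}QV}\ge(1+t)^{D+m}$.

*Change of variables.* Let $\varphi_s$ be the $N(0,s^{-2}I)$ density in dimension $(n-1)m$. Apply the area formula on each smooth piece. The images are disjoint, so the integral of $(1+t)^d\varphi_s(\Phi)$ over the slice of $\Omega$ is at most one. Now use $\|\Phi\|\le\|G+t\xi v^t\|$ and $\|QG\|^2=\|G\|^2-\|\gamma\|^2$ to obtain (9). ∎

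**Proof of part (a).** Set

$$A=18(m+\nu),\qquad \varepsilon=\sqrt{A/M},\qquad B=12\sqrt{AM}.$$

By Theorem 1, $r$ lies in the ball with diameter $[0,p]$. So does $\kappa p$, and hence $\|r-\kappa p\|\le\|p\|$. We may therefore assume $\varepsilon\le1/2$.

Let $\mathcal G$ be the event that $\|\gamma\|^2\le A$ and all eigenvalues of $\Gamma$ lie in $[(1-\varepsilon)\sqrt M,(1+\varepsilon)\sqrt M]$. We have $2\sqrt m+\sqrt{2\nu+4}\le\sqrt A$. The singular value bound and Gaussian concentration of $\|\gamma\|$ then show that these conditions fail with probability at most $3e^{-\nu-2}$. On $\mathcal G$, (4) and (6) give

$$\|f\|^2\le4M\|\tau\|^2,\qquad\|R\|\le4M\|\tau\| .$$

With $s=1$, the logarithm of the weight in (9) is

$$\Lambda=d\log(1+t)-t\,\frac{v\cdot R}{v\cdot\tau}-\frac{t^2}2\|\xi\|^2 .$$

Thus if $\Omega\subset\mathcal G$ and $\Lambda\ge\Lambda_0$ on $\Omega$, Lemma 1 gives $\mathbb P(\Omega)\le e^{A/2-\Lambda_0}$.

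*Lower deviations.* Fix a unit vector $v$. Let $\Omega$ be the part of $\mathcal G$ where

$$v\cdot\tau\ge\|\tau\|/2\quad\text{and}\quad\frac{v\cdot R}{v\cdot\tau}\le D-B .$$

Use (E) with $t=\varepsilon$. Here $\|\xi\|^2\le16M$ and $(D-1)\log(1+t)\ge Dt-Mt^2/2-t$. Hence

$$\Lambda\ge tB-t-\tfrac{17}2Mt^2\ge\tfrac52A ,$$

so $\mathbb P(\Omega)\le e^{-2A}$. We exclude these events for all $v$ in a $\frac16$-net of the unit sphere, which can be chosen with at most $13^m$ points.

*Upper deviations.* Put $q=R\cdot\tau/\|\tau\|^2$ and $q_j=4M2^{-j}$ for $j\ge1$. Split $\mathcal G\cap\{q\ge D+B\}$ into the events $\Omega_j$ on which $q_j<\|R\|/\|\tau\|\le2q_j$. On $\Omega_j$ we have $B\le q\le2q_j$.

For nonempty $\Omega_j$, use (C) with $T=\|R\|/q_j$ and $\lambda=B/(6q_j)\le1/3$. Then $x=-t$ lies in $[\lambda/4,\lambda]$, and $\|\xi\|^2\le q$ by (6). Also $m\le B/12$, $D+m\le q$ and $\log(1-x)\ge-x-x^2$. Therefore

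$$\Lambda\ge x(q-D-m)-\tfrac32x^2q\ge x\big(\tfrac{11}{12}B-3\lambda q_j\big)=\tfrac5{12}xB\ge\tfrac58A2^j .$$

So $\mathbb P(\Omega_j)\le e^{-3Aj/4}$, and these probabilities sum to at most $2e^{-3A/4}$.

*Conclusion.* The total excluded probability is at most

$$3e^{-\nu-2}+13^me^{-2A}+2e^{-3A/4}\le e^{-\nu}.$$

On the remaining event put $\hat\tau=\tau/\|\tau\|$ and $h=(R-D\tau)/\|\tau\|$. Then $\hat\tau\cdot h\le B$. Moreover $v\cdot h\ge-B$ for every net point with $v\cdot\hat\tau\ge1/2$.

We claim that $\|h\|\le10B$. Suppose $\|h\|>2B$, and let $v_0$ be the unit vector along $2\hat\tau-h/\|h\|$. Then $v_0\cdot\hat\tau\ge\sqrt3/2$ and $v_0\cdot h\le(2B-\|h\|)/3$. The nearest net point $v$ has $v\cdot\hat\tau\ge1/2$, so

$$-B\le v\cdot h\le\tfrac23B-\tfrac16\|h\| .$$

This proves the claim. Finally,

$$r-\kappa p=-\|\tau\|\,\Gamma^{-1}h+\kappa(M\Gamma^{-2}-I)p .$$

On $\mathcal G$ we have $\|\Gamma^{-1}\|_{op}\le2/\sqrt M$ and $\|M\Gamma^{-2}-I\|_{op}\le6\varepsilon$. Hence

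$$\|r-\kappa p\|\le(40B/M+6\varepsilon)\|p\|=486\,\varepsilon\|p\| .$$

Since $486\sqrt{18}<2100$, this proves (2). ∎

**Proof of part (b).** Now $G=g$ is a vector, and $v=\operatorname{sign}\tau=\operatorname{sign}R$ is constant on slices. We have $0<\rho\le1$ and $q=R/\tau=\|g\|^2\rho$. With $\omega=1+t$, (6) gives

$$\|g+t\xi v\|^2\le\|g\|^2+(2t+t^2)q=\|g\|^2(1-\rho+\omega^2\rho).$$

Let $\mathcal N$ be the condition $M\le\|g\|^2\le4n$. By the median bound and Markov's inequality, it has probability at least $1/4$. It is independent of $\Theta$, and it implies $|\gamma|\le2\sqrt n$.

Suppose $\Omega\subset\mathcal N$ is as in Lemma 1 and $s^2(1-\rho+\omega^2\rho)\le1$ on $\Omega$. Then the exponential in (9) is at least one. Integrating over $|\gamma|\le2\sqrt n$ gives

$$\mathbb E[\mathbf 1_\Omega\,\omega^ds^M]\le\frac{4\sqrt n}{\sqrt{2\pi}}\le2\sqrt n. \tag{12}$$

For an integer $1\le j\le M-1$ put $x=j/M$. The equation $\frac M2\mathrm{KL}(x\|z)=\nu$ has two roots $z_j^-<x<z_j^+$. For either root $z$, define $s,\omega_0>0$ by

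$$s^2=\frac{1-x}{1-z},\qquad \omega_0^2s^2=\frac xz .$$

Then $\omega_0^js^M=e^\nu$ and $s^2(1-z+\omega_0^2z)=1$.

*Lower tail.* Let $\Omega=\mathcal N\cap\{\lfloor D\rfloor-1=j,\ \rho\le z_j^-\}$ and take $z=z_j^-$. Then $\omega_0>1$, so $s^2(1-\rho+\omega_0^2\rho)\le1$ on $\Omega$. Use (E) with $\omega=\omega_0$. Since $d\ge j$, (12) gives $\mathbb P(\Omega)\le2\sqrt n\,e^{-\nu}$.

*Upper tail.* Let $\Omega=\mathcal N\cap\{\lceil D\rceil+2=j,\ \rho\ge z_j^+\}$ and take $z=z_j^+$. Then $\omega_0<1$, and $2\le q\le4n$ on $\Omega$. Put $\eta=\omega_0/(2M)$. Cover $[2,4n]$ by at most $5M\log(2n)/\omega_0$ intervals of the form $[q_0,q_0e^{\eta/2}]$.

On the part of $\Omega$ where $q$ lies in one such interval, use (C) with $T=|R|/q_0$ and $\lambda=1-\omega_0+\eta$. Then

$$\omega=1-\lambda(q_0/q)^2\in[\omega_0-\eta,\ \omega_0].$$

Since $\omega\le\omega_0<1$ and $\rho\ge z$, the condition for (12) holds. Since $d=D+1\le j-1$,

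$$\omega^ds^M\ge\Big(1-\frac1{2M}\Big)^{j-1}\omega_0^{j-1}s^M\ge\frac{e^\nu}{2\omega_0}.$$

Each part thus has probability at most $4\sqrt n\,\omega_0e^{-\nu}$. Summing gives $\mathbb P(\Omega)\le20M\sqrt n\log(2n)\,e^{-\nu}$.

*Conclusion.* Sum over $j$ and remove the condition $\mathcal N$ by independence. The excluded probability is at most

$$88M^2\sqrt n\log(2n)\,e^{-\nu}\le200M^3e^{-\nu}.$$

On the remaining event, let $\kappa'$ be the point nearest to $\rho$ in the interval $[(\lfloor D\rfloor-1)/M,\ (\lceil D\rceil+2)/M]$. Then $|\kappa'-\kappa|\le3/M$. Either $\kappa'=\rho$, or $\kappa'=j/M$ with $1\le j\le M-1$ and $\rho$ lies between $j/M$ and the corresponding root. In both cases (3) holds. ∎

### Corollary 1:

*Proof.* Apply Theorem 2(b) to each candidate and take a union bound. The first two estimates follow from the standard inequalities

$$\mathrm{KL}(x\|z)\ge2(x-z)^2,\qquad \mathrm{KL}(x\|z)\ge(\sqrt x-\sqrt z)^2,$$

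together with $|\sqrt{\kappa'}-\sqrt\kappa|\le\sqrt{3/M}$.

Put $\varepsilon=(\sqrt{2\nu}+\sqrt3)/\sqrt D$. We may assume $\varepsilon<1/4$. Every $\rho_j$ lies in $[\kappa(1-\varepsilon)^2,\kappa(1+\varepsilon)^2]$. Since $|p_{j^*}|\ge|p_j|$,

$$|r_{j^*}|\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2|r_j|\ge(1-4\varepsilon)|r_j|. \qquad∎$$

### Theorem 3:

*Proof.* We specify the signed examples in $\mathbb R^n$, with basis $e_0,\dots,e_{n-1}$, and rotate them at random.

**(a)** Take the examples $e_0\pm\beta e_j$ for $1\le j<k_0$, with $\beta$ large. For later use we allow any $m$. The new solution is $a=e_0$. Let $V$ project onto the orthogonal complement of $e_0,\dots,e_{k_0-1}$, and put $Z=\Theta^tV\Theta$, which is almost surely invertible. Define

$$p=Z^{-1}r,\qquad w=e_0-V\Theta p .$$

Neither depends on $\beta$. We have $\Theta^tw=0$, and every example has margin exactly one. Moreover, $w+\Theta p$ is the combination of the examples with coefficients

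$$\alpha_j^\pm=\frac{1+r\cdot p}{2(k_0-1)}\pm\frac{(\Theta p)_j}{2\beta}.$$

These are positive once $\beta>(k_0-1)\|p\|$, which has probability tending to one as $\beta\to\infty$. They then form an old dual solution with prediction $p$, with $k=k_0$, and with $r=Zp$. For $m=1$, $\rho=Z$ is the squared length of a rank $M+1-k_0$ projection of a uniform unit vector. It has the stated Beta law.

**(b)** Use the same examples with $k_0=\lfloor M/2\rfloor$, and choose $\beta$ so that the description above holds with probability $1-o(1)$. For $m=1$ the claim follows because $\sqrt M(\rho-\kappa)$ converges in law to $N(0,1/2)$.

For $m\ge2$ put $\theta=\Theta r/\|r\|$. We can write $\theta=\|r\|e_0+\sqrt{1-\|r\|^2}\,\zeta$, where $\zeta$ is a uniform unit vector in $e_0^\perp$. In probability, $\|r\|\to0$ and $\zeta^tV\zeta\to1/2$. So the component of $V\theta$ in $\{e_0,\zeta\}^\perp$ has squared length

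$$(1-\|r\|^2)\,\zeta^tV\zeta\,(1-\zeta^tV\zeta)\to\tfrac14 .$$

Given $\theta$, the space $\operatorname{range}(\Theta)\cap\theta^\perp$ is a uniform $(m-1)$-dimensional subspace of $\{e_0,\zeta\}^\perp$. Projection onto it multiplies this squared length by a $\mathrm{Beta}(\frac{m-1}2,\frac{M-1}2)$ variable. By the median bound, that variable exceeds $m/(12M)$ with probability at least $1/2-o(1)$.

With probability at least $1/2-o(1)$, then, the component of $Zr$ orthogonal to $r$ has length at least $\eta\|r\|$, where $\eta=\frac18\sqrt{m/M}$. Since $0\prec Z\preceq I$,

$$\|r-\kappa p\|=\|Z^{-1}(Z-\kappa I)r\|\ge\eta\|r\| .$$

Finally, $\|p\|/2\le\kappa\|p\|\le\|r\|+\|r-\kappa p\|$. Hence $\|r-\kappa p\|\ge\eta\|p\|/4$.

**(c)** Take the examples $e_0$ and $(1+\frac1M)e_0\pm e_i$ for $1\le i\le M$. Again $a=e_0$. Let $\Theta=g/\|g\|$ and condition on $|g_0|\in[0.5,0.65]$, an event of probability greater than $0.101$. By symmetry take $g_0>0$. All sums below run over $1\le i\le M$.

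For fixed $\sigma>0$, the law of large numbers and Gaussian integration by parts give

$$\frac1{M\sigma}\sum_i\min(g_i^2,\sigma|g_i|)\to\frac{\mathbb P(|g_1|<\sigma)}\sigma .$$

The limit exceeds $0.68$ at $\sigma=1$ and is below $0.48$ at $\sigma=2$. So, with probability tending to one, the left side equals $g_0$ for some $\sigma\in(1,2)$. With this $\sigma$, put

$$s=\frac1{M\sigma},\qquad w=e_0-s\sum_i\operatorname{sign}(g_i)\min(|g_i|,\sigma)\,e_i .$$

Then $g\cdot w=0$ and all margins are at least one.

Give the example $(1+\frac1M)e_0+\operatorname{sign}(g_i)e_i$ the multiplier $\alpha_i=s(|g_i|-\sigma)_+$. Give $e_0$ the multiplier $\alpha_0=1+sg_0-(1+\frac1M)\sum_i\alpha_i$, and give the remaining examples zero. With probability tending to one $\alpha_0>0$, because $\mathbb E(|g_1|-1)_+<1$. Only examples of margin one have positive multipliers, and $Y^t\alpha=w+sg$. So this is an old dual solution, with $p=s\|g\|$, and

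$$\rho=\frac{g_0}{s\|g\|^2}=\frac{\sum_i\min(g_i^2,\sigma|g_i|)}{\|g\|^2}.$$

In $\mathbb R^n$ the support vectors are linearly independent. They span $e_0$ and the $e_i$ with $|g_i|>\sigma$. With probability tending to one $g$ is outside this span, so $K_{sv}$ is nonsingular. By the Sherman–Morrison formula,

$$\frac1{1+u_{sv}^tK_{sv}^{-1}u_{sv}}=1-u_{sv}^t(K_{sv}+u_{sv}u_{sv}^t)^{-1}u_{sv}=\frac{\sum_{|g_i|\le\sigma}g_i^2}{\|g\|^2},$$

since the middle expression is the squared distance of $\Theta$ from the span. The difference between $\rho$ and this quantity is

$$\frac{\sigma\sum_{|g_i|>\sigma}|g_i|}{\|g\|^2}\ge\frac{\sum_{|g_i|>2}|g_i|}{\|g\|^2}\to\sqrt{2/\pi}\,e^{-2}>0.107 .\qquad∎$$
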